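# Determinism, Observable Constraints and Causal Bounds in Discrete Chain Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a directed acyclic graph with an unrestricted latent confounder, probabilistic and deterministic mechanisms generate the same observable distributions. This is why bounds computed from counterfactual response types remain valid when the mechanisms are random. This paper determines how far the equivalence extends among Lauritzen–Wermuth–Frydenberg chain graphs, with arbitrarily placed instruments and one latent variable that may affect all the responses. A graphical criterion, checkable in cubic time, is necessary and sufficient for the two models to coincide on all finite state spaces. The same criterion decides whether the probabilistic model is always a polytope. Whenever it fails, suitable state spaces carry a strictly positive, unconfounded distribution that no structural equations on the graph can generate, even with feedback, dependent errors and arbitrary selection among solutions. In explicit examples the data are compatible with determinism, yet the counterfactual upper bound on an interventional probability is arbitrarily close to zero and its true value is arbitrarily close to one.

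**Keywords:** chain graph, determinism, instrumental variables, causal bounds, convex polytope, interference

## 1. Introduction

The instrumental inequality (Pearl, 1995) and the bounds of Balke and Pearl (1997) were derived by treating each unit as a collection of deterministic response functions. Such functions are controversial (Dawid, 2000). Following Dawid (2003), Ramsahai (2012) obtained the same results from conditional independence alone. His Theorem 1 says that the convex hull $\mathcal H$ of the probabilistic instrumental variable models equals the convex hull $\hat{\mathcal H}$ of the deterministic ones. He concluded that determinism is unnecessary there, and proposed extending the polytope method to other conditional independence models.

It may seem that the extension cannot fail, since any randomness can be absorbed into the latent variable. However, the conditional independences must still hold given the enlarged latent variable. This is easy to arrange in a directed acyclic graph (DAG), where the variables are generated one at a time (Druzdzel and Simon, 1993). It can be impossible when some responses are determined jointly. The standard conditional independence models for joint responses are chain graphs (Lauritzen and Wermuth, 1989; Frydenberg, 1990). They describe equilibria of stochastic feedback (Lauritzen and Richardson, 2002) and are used for interference in networks (Ogburn et al., 2020; Tchetgen Tchetgen et al., 2021).

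**Example 1** *Three units lie on a line. Unit $i$ is offered treatment if $A_i=1$ and takes it if $B_i=1$. The graph has edges $A_i\to B_i$ and $B_1-B_2-B_3$. The units revise their choices repeatedly, one at a time. A unit with an offer and no treated neighbour takes treatment with odds $\lambda_i$, and any other unit declines. With $\lambda=(10,19,10)$ and $0^0=1$, the equilibrium is*
$$p(b\mid a)\propto 1\{b_1b_2=b_2b_3=0\}\prod_i(a_i\lambda_i)^{b_i}.$$
*Suppose instead that each $B_i$ is a function of $A_i$, the neighbouring choices and a latent variable independent of the offers. With $Q=\{100,001,101\}$, it is shown in §4 that*
$$\mathrm P(000\mid110)+\mathrm P(010\mid010)+\mathrm P(000\mid011)+\mathrm P(Q\mid101)\le2.\tag{1}$$
*The equilibrium gives $\frac1{30}+\frac{19}{20}+\frac1{30}+\frac{120}{121}>2$.*

Determinism can therefore be a falsifiable addition to a chain graph model. The main result, Theorem 1 in §3, identifies exactly the chain graphs for which this happens on some finite state space, when a single unrestricted latent variable may affect every response. The answer depends on the positions of the instruments as well as on the undirected edges. For instance, with one instrument pointing at one vertex of an undirected cycle, determinism is harmless for cycles of length at most five and for no longer ones.

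Recent results on equivalent formulations and on linear constraints concern acyclic models (Song et al., 2024; Sachs et al., 2026; Bellot, 2026; Watson and Beckers, 2026). Lauritzen and Richardson (2002) distinguish chain graphs from directed and simultaneous equation models through their independence properties. Here the latent variable allows arbitrary dependence within each regime, and the models are separated by inequalities across regimes. Teh et al. (2026) use one structural equation for each whole chain component, which does not require a variable to be a function of its own parents and neighbours. Determinism is known to matter for the no-signalling assumptions of physics (Popescu and Rohrlich, 1994). Those assumptions constrain margins, whereas the distributions considered here are equilibria of ordinary local Gibbs samplers.

The proof of sufficiency uses the Gumbel-max device (Papandreou and Yuille, 2011; Oberst and Sontag, 2019). It yields, for all regimes at once, a disagreement coupling of the kind that van den Berg (1993) constructed for two boundary conditions. The proof of necessity uses odd cycle inequalities (Padberg, 1973), as in work on Bell and instrumental inequalities (Braunstein and Caves, 1990; Cabello et al., 2014; Poderini et al., 2019). The contribution is the criterion and the two constructions which show that it is exact.

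The models are defined in §2. Their geometry is studied in §4, applications are given in §5 and causal bounds are treated in §6. Appendix A lists the notation, and Appendices B and C contain the two constructions.

## 2. Probabilistic and Deterministic Chain Graph Models

### 2.1 Chain Graphs with Instruments

Let $G$ be a finite graph on $I\cup V$ with directed and undirected edges. The vertices of $I$ are *instruments* and have no parents or neighbours. The *responses* $V$ split into *chain components* $\tau_1,\dots,\tau_m$, the connected components under undirected edges. Put $W_j=I\cup\tau_1\cup\dots\cup\tau_j$. The components are ordered so that every arrow into $\tau_j$ starts in $W_{j-1}$. The *boundary* $\mathrm{bd}(K)$ of $K\subseteq V$ consists of the parents and neighbours of members of $K$ that lie outside $K$.

Each vertex $z$ carries a variable $X_z$ with a finite state space. A *regime* is a value $a$ of $A=X_I$, and an *outcome* is a pair $\omega=(a,x)$ with $x$ a value of $X=X_V$. A *kernel* $p(x\mid a)$ gives a distribution for every regime. It is *Markov* if, for every $j$ and every non-empty $K\subseteq\tau_j$, there is a conditional distribution $\kappa_K$ such that
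$$p(x_K\mid\omega_{W_j\setminus K})=\kappa_K(x_K\mid\omega_{\mathrm{bd}(K)})\tag{2}$$
whenever the left side is defined. This is the Lauritzen–Wermuth–Frydenberg block-recursive property, type I in Drton (2009). Positivity is not assumed.

One way to build a Markov kernel is to attach non-negative factors to responses and edges, assigning each arrow to the component of its head. Let $\kappa_{\tau_j}$ be the normalised product of the factors of $\tau_j$, and let $p=\prod_j\kappa_{\tau_j}$. If the normalising constants are positive then (2) holds, because the factors involving $K$ depend only on $K\cup\mathrm{bd}(K)$. Such a kernel is called *pairwise*.

### 2.2 Three Latent Variable Models

Let $U$ be a latent variable with an unrestricted state space and $U\perp\!\!\!\perp A$.

The *probabilistic model* assumes that $\mathrm P(X\mid A,U)$ is Markov for each value of $U$. Its observable kernels form the convex hull $\mathcal H$ of the set $\mathcal V$ of Markov kernels.

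The *deterministic model* assumes in addition that $\mathrm P(X\mid A,U)$ has entries in $\{0,1\}$. Its observable kernels form the convex hull $\hat{\mathcal H}$ of the set $\hat{\mathcal V}$ of zero-one Markov kernels. Identify a zero-one kernel with a function $f$ from regimes to outcomes, where $f_I(a)=a$. Then $f\in\hat{\mathcal V}$ exactly when $f_K(a)$ is a function of $f_{\mathrm{bd}(K)}(a)$ for every subset $K$ of a chain component.

The *structural model* assumes only that
$$X_v=g_v(X_{\mathrm{bd}(v)},U),\qquad v\in V,\tag{3}$$
for some functions $g_v$. These are simultaneous equations with arbitrarily dependent errors (Strotz and Wold, 1960; Bongers et al., 2021). If there are several solutions, the choice among them may be random and may depend on all of $(A,U)$, as in Tamer (2003). The observable kernels form the convex hull $\mathcal S$ of those $f$ for which each $f_v(a)$ is a function of $f_{\mathrm{bd}(v)}(a)$. To see this, fix $U$ and make the choice independently in each regime.

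Both $\hat{\mathcal H}$ and $\mathcal S$ are polytopes, and $\hat{\mathcal H}\subseteq\mathcal H\cap\mathcal S$. The positive result below produces membership of the smaller polytope, and the negative result excludes membership of the larger one.

## 3. Graphical Criterion for Determinism

A *route* is a walk that starts at an instrument and proceeds along undirected edges or forwards along arrows. An instrument by itself is a route. For $v\in V$ define
$$R(v)=\{z:\ z\text{ is the end of a route containing no vertex of }\mathrm{bd}(v)\}.$$
This is the part of the graph that the instruments can disturb without $v$ noticing. Write $v\succeq w$ if $R(v)\subseteq R(w)$, meaning that $v$ is at least as well informed as $w$.

An undirected edge $v-w$ is *mutual* if neither $v\succeq w$ nor $w\succeq v$. A *knot* is a connected component of $V$ under the mutual edges, and may be a single vertex.

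**Definition** *$G$ is* resolvable *if any two vertices $v,w$ of the same knot are adjacent or satisfy $R(v)=R(w)$.*

Each $R(v)$ is found by one graph search, so resolvability can be checked in time cubic in the number of vertices.

**Theorem 1** *For a chain graph $G$ with instruments, and the models of §2.2, the following are equivalent.*

1. *$G$ is resolvable.*
2. *$\mathcal H=\hat{\mathcal H}$ for all finite state spaces.*
3. *$\mathcal H$ is a polytope for all finite state spaces.*
4. *For all finite state spaces, every strictly positive pairwise kernel lies in $\mathcal S$.*

Appendix B proves that 1 implies 2. Statement 2 implies 4 because $\hat{\mathcal H}\subseteq\mathcal S$, and Appendix C proves that 4 implies 1. The equivalence of 2 and 3 follows from Proposition 2 below.

## 4. Geometry of the Models

### 4.1 Polytopes and Determinism

The polytope method might be expected to survive a failure of determinism, with some extra vertices that are not zero-one. This never happens.

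**Proposition 2** *For any chain graph with instruments and any fixed finite state spaces, $\mathcal H$ is a polytope if and only if $\mathcal H=\hat{\mathcal H}$.*

**Proof** Suppose that $\mathcal H$ is a polytope and let $p$ be a vertex. Then $p\in\mathcal V$, so $p=\prod_j\kappa_{\tau_j}$. It suffices to show that $p$ is zero-one. Otherwise, let $\tau_j$ be the first component that is random in some regime $a$. Choose $v\in\tau_j$ and a state $s$ with $q=p(X_v=s\mid a)\in(0,1)$.

For real $\theta$, obtain $p_\theta$ by multiplying $\kappa_{\tau_j}$ by $\exp(\theta1\{x_v=s\})$ and renormalising it. The support does not change. Equation (2) continues to hold, with $\kappa_K$ tilted in the same way if $v\in K$ and unchanged otherwise. Thus $p_\theta$ is a smooth curve in $\mathcal H$ through $p$.

Every defining inequality of $\mathcal H$ that is tight at $p$ has zero derivative along this curve at $\theta=0$. Since $p$ is a vertex, the normals of these inequalities span the ambient space, so the curve has zero derivative. But the derivative of $p_\theta(X_v=s\mid a)$ at zero is $q(1-q)>0$. The converse is immediate. ∎

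### 4.2 Falsifiable Constraints of the Structural Model

Two outcomes *conflict at $v$* if they agree on $\mathrm{bd}(v)$ and differ at $v$. They *conflict* if they conflict at some $v\in V$, or if they are distinct and have the same regime.

**Lemma 3** *Let $\Omega_1,\dots,\Omega_{2r+1}$ be sets of outcomes, where all members of $\Omega_i$ have regime $a_i$. Suppose that every member of $\Omega_i$ conflicts with every member of $\Omega_{i+1}$, with indices taken cyclically. Then every $q\in\mathcal S$ satisfies*
$$\sum_i q(\Omega_i\mid a_i)\le r.\tag{4}$$

**Proof** A function $f$ generating $\mathcal S$ cannot take two conflicting values. Hence the indices with $f(a_i)\in\Omega_i$ include no two consecutive ones, and there are at most $r$ of them. Average over $f$. ∎

Inequality (1) comes from the five events
$$(000\mid110),\quad(010\mid010),\quad(000\mid011),\quad(\{001,101\}\mid101),\quad(100\mid101).$$
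The successive conflicts are at $B_2$, at $B_2$, at $B_3$, through a shared regime, and at $B_1$.

## 5. Applications of the Criterion

A DAG has only singleton knots, so Theorem 1 contains the equivalence of Ramsahai (2012).

### 5.1 An Instrument for Every Response

Suppose that every response has an instrument with no other child. Then $R(v)$ contains this instrument for every response except $v$. All responses are incomparable, and the knots are the chain components. So *$G$ is resolvable exactly when every chain component is complete.*

In this case failure needs only binary responses and ordinary interventions. An incomplete component contains an induced path on three vertices. Place Example 1 on that path and hold every other response fixed by intervention. Read $A_i=0$ as setting $B_i$ to zero, and $A_i=1$ as leaving it alone. The violation of (1) persists if the zero edge weights are replaced by small positive ones.

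### 5.2 Few Instruments

For $A_1\to X_1-\dots-X_k\leftarrow A_2$, the set $R(X_i)$ consists of the vertices at distance at least two from $X_i$. Every undirected edge is mutual, and the graph is resolvable exactly when $k\le2$.

Next let one instrument point at vertex $0$ of the undirected cycle $0,1,\dots,k-1$. Then $R(0)$ is empty and $R(1)=R(k-1)=I$. For any other $i$, the set $R(i)$ consists of the vertices at distance at least two from $i$. The only possible non-singleton knot is $\{2,\dots,k-2\}$, so the graph is resolvable exactly when $k\le5$.

A resolvable graph may have an incomplete knot. On $X_1-X_2-X_3$, let $A_1$ point at both ends and $A_2$ at the middle. Both edges are mutual and $R(X_1)=R(X_3)=\{A_2\}$, so the graph is resolvable. A third instrument pointing only at $X_1$ destroys the property.

### 5.3 Networks with Spillover

Suppose that the responses $C_i$ are joined according to a network. Let $A_j\to C_i$ whenever $j$ lies in the closed neighbourhood $\mathrm{cl}(i)$. Then $R(C_i)=\{A_j,C_j:j\notin\mathrm{cl}(i)\}$, so a tie is mutual exactly when the closed neighbourhoods of its ends are not nested. In particular, a tree network is resolvable exactly when it has at most two vertices that are not leaves.

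## 6. Causal Bounds

Interventions are represented by including their regime indicators among the instruments. An intervention that fixes a response sets certain entries of the kernel to zero. A mixture has those zeros exactly when almost all its components do, so the requirement cuts out the same face of $\mathcal H$ and $\hat{\mathcal H}$ when these sets are equal.

Hence, if the graph including the indicators is resolvable, the probabilistic and deterministic models give the same sharp bounds on every function of the kernel. This holds whichever regimes or margins are observed. For linear targets, such as average causal effects, the bounds are given by a linear program over $\hat{\mathcal V}$.

For every other graph, counterfactual bounds can be wrong without any warning from the data.

**Corollary 4** *Suppose that $G$ is not resolvable. For suitable finite state spaces there are a strictly positive Markov kernel $p$, a set $\mathcal O$ of regimes, a further regime $a^*$ and a function $h$ with the following property. Some member of $\mathcal S$ agrees with $p$ on $\mathcal O$, but the largest value of $\mathrm E\{h(X)\mid a^*\}$ over all such members is smaller than its value under $p$. The statement also holds with $\hat{\mathcal H}$ in place of $\mathcal S$.*

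**Proof** Take $p\notin\mathcal S$ from Theorem 1. Choose a minimal set of regimes on which no member of $\mathcal S$ agrees with $p$, and write it as $\mathcal O\cup\{a^*\}$ with $a^*\notin\mathcal O$. The members that agree with $p$ on $\mathcal O$ give a non-empty compact convex set of distributions at $a^*$. This set excludes $p(\cdot\mid a^*)$, and a separating linear functional gives $h$. The argument for $\hat{\mathcal H}$ is the same. ∎

The error can be nearly as large as the range of a probability allows.

**Proposition 5** *Take $N$ independent copies of Example 1, on the disjoint union of their graphs. Suppose that the joint distribution is known in the three regimes that give all copies $110$, all copies $010$ or all copies $011$. These data are compatible with $\hat{\mathcal H}$. Put $\delta=1/500$. In the regime that gives all copies $101$, there is an event with true probability at least $1-e^{-2N\delta^2}$. Its probability is at most $3e^{-2N\delta^2}$ under every member of $\mathcal S$ compatible with the data.*

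**Proof** In each copy draw independent exponential variables $\xi_0,\dots,\xi_3$ with rates $1,10,19,10$. Visit the units in increasing order of $\xi_i$. Treat unit $i$ if $a_i=1$, $\xi_i<\xi_0$ and no neighbour has already been treated. The choices of any set of units can be computed in this order from its boundary, so the resulting function lies in $\hat{\mathcal V}$. In each observed regime, the outcome is decided by the smallest of $\xi_0$ and the $\xi_i$ with $a_i=1$. This reproduces $p$.

Let $Z$ be the event that the fraction of copies with outcome in $Q$ exceeds $59/60+3\delta$. Since $120/121>59/60+4\delta$, Hoeffding's inequality gives the lower bound on its true probability.

Represent a compatible member of $\mathcal S$ by a random function $f$. Inequality (1) holds for the indicators in each copy. Therefore the four corresponding fractions of copies sum to at most 2 for every $f$. The first three have the same distributions as under $p$, and their means sum to $61/60$. On $Z$, one of these three falls more than $\delta$ below its mean. Hoeffding's inequality and a union bound complete the proof. ∎

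## 7. Discussion

On a resolvable graph, response functions are a valid computational device for the probabilistic model. On any other graph, reading every missing edge as the absence of a unit-level effect can be a testably stronger assumption than conditional independence. A safe alternative is to complete each chain component before computing with $\hat{\mathcal V}$. This only weakens (2) and always gives a resolvable graph, so the resulting bounds are valid, although they need not be sharp.

Theorem 1 quantifies over all finite state spaces. It does not say which non-resolvable graphs already fail with binary variables. The violation built for a general graph in Appendix C is very small, and the large error of Proposition 5 is established only for that family of graphs. Models with several independent latent variables are not covered, and describing the boundary of $\mathcal H$ when it is not a polytope remains open.

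## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $I$, $V$ | instruments and responses |
| $\tau_j$, $W_j$ | a chain component, and all vertices up to and including it |
| $\mathcal V$, $\hat{\mathcal V}$ | Markov kernels and zero-one Markov kernels |
| $\mathcal H$, $\hat{\mathcal H}$ | their convex hulls |
| $\mathcal S$ | kernels generated by (3) |
| $R(v)$ | ends of routes avoiding $\mathrm{bd}(v)$ |
| $v\succeq w$ | $R(v)\subseteq R(w)$ |

## Appendix B. Deterministic Representation for Resolvable Graphs

**Lemma 6** *In any chain graph with instruments, the following hold for $v,w,z\in V$.*

*(a) $v\succeq w$ if and only if $R(v)\cap\mathrm{bd}(w)=\emptyset$.*

*(b) If $w\notin R(v)\cup\mathrm{bd}(v)$ then $v\succeq w$.*

*(c) Let $J$ be a knot, and let $z\notin J$ lie in the same chain component. If $R(z)\subsetneq R(w)$ for one $w\in J$, then this holds for every $w\in J$.*

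**Proof** (a) One direction holds because $R(w)$ avoids $\mathrm{bd}(w)$. For the other, a route avoiding $\mathrm{bd}(v)$ lies entirely in $R(v)$, and so avoids $\mathrm{bd}(w)$.

(b) Suppose that $R(v)$ meets $\mathrm{bd}(w)$. Since $w\notin\mathrm{bd}(v)$, a route avoiding $\mathrm{bd}(v)$ can be extended to $w$, which gives $w\in R(v)$. So the two sets are disjoint and (a) applies.

(c) Suppose that $z\succeq w\in J$ and that $w-w'$ is mutual. Then $w'\not\succeq z$, since otherwise $w'\succeq w$. By (a), $w'\notin R(z)$. By (b), either $z\succeq w'$ or $w'\in\mathrm{bd}(z)$. In the second case $z-w'$ is an undirected edge. It is not mutual because $z\notin J$, so again $z\succeq w'$. Thus $R(z)\subsetneq R(w')$, and the claim follows since $J$ is connected by mutual edges. ∎

**Proof that 1 implies 2 in Theorem 1** Let $G$ be resolvable and let $p\in\mathcal V$. It is enough to construct a random $f\in\hat{\mathcal V}$ such that $f_V(a)$ has distribution $p(\cdot\mid a)$ for every $a$.

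*Construction.* List the knots as $J_1,J_2,\dots$, first by chain component and then by non-decreasing $\min_{v\in J}|R(v)|$. Lemma 6(c) gives the following property.

> $(*)$ If $z$ and $v$ lie in one chain component and $R(z)\subsetneq R(v)$, then $z$ lies in the knot of $v$ or in an earlier knot.

Put $E_i=I\cup J_1\cup\dots\cup J_{i-1}$. Take independent standard exponential variables $\xi_i(y)$, one for each $i$ and each configuration $y$ of $J_i$. Using the same variables in every regime, define recursively
$$f_{J_i}(a)=\arg\max_y\ \frac{p\{y\mid f_{E_i}(a)\}}{\xi_i(y)}.\tag{5}$$
Among independent exponential variables, the smallest has a given index with probability proportional to its rate. So (5) selects $y$ with conditional probability $p\{y\mid f_{E_i}(a)\}$, and $f_V(a)$ has the required distribution. Almost surely, all the conditional probabilities used are defined and all the maximisers are unique. Fix such a realisation.

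*Reduction to disagreement routes.* For regimes $a$ and $a'$, let $D$ be the set of vertices at which $f(a)$ and $f(a')$ differ. Let $D_0\subseteq D$ be the set of ends of routes lying entirely in $D$. It suffices to prove that $D=D_0$. Indeed, if $K\subseteq V$ then meets $D$, some route in $D$ enters $K$ from $\mathrm{bd}(K)$. Thus agreement on $\mathrm{bd}(K)$ implies agreement on $K$, and $f\in\hat{\mathcal V}$.

Suppose that $D\ne D_0$, and note that $D\cap I\subseteq D_0$. Let $J=J_i$ be the first knot meeting $D\setminus D_0$, and let $\tau_j$ be its chain component. Put
$$E=E_i,\qquad K=J\cap(D\setminus D_0),\qquad T=\{w\in\tau_j\setminus E:\ v\succeq w\text{ for some }v\in K\}.$$
Then $K\subseteq T$, and therefore
$$D\cap\{E\cup(J\setminus T)\}\subseteq D_0.\tag{6}$$
For $v\in K$, a vertex of $D_0$ in $\mathrm{bd}(v)$ would put $v$ in $D_0$. Hence
$$D_0\cap\mathrm{bd}(v)=\emptyset\quad\text{and so}\quad D_0\subseteq R(v),\qquad v\in K.\tag{7}$$

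*The set $\mathrm{bd}(T)$ lies in $E\cup(J\setminus T)$ and avoids $D$.* Let $z\in\mathrm{bd}(T)$. Choose $w\in T$ and $v\in K$ with $z\in\mathrm{bd}(w)$ and $v\succeq w$. Lemma 6(a) gives $z\notin R(v)$, so $z\notin D_0$ by (7).

Suppose that $z\notin E$. Then $z\in\tau_j\setminus E$, and $v\not\succeq z$ because $z\notin T$. By Lemma 6(b), $v-z$ is an undirected edge. If it is mutual then $z\in J$. If it is not, then $R(z)\subsetneq R(v)$, and $(*)$ gives $z\in J$. In all cases $z\in E\cup(J\setminus T)$, and (6) gives $z\notin D$.

*The set $J\setminus T$ avoids $D$.* Let $z\in J\setminus T$ and $v\in K$. Since $z\notin T$, the sets $R(z)$ and $R(v)$ differ. Resolvability gives $z\in\mathrm{bd}(v)$. Then $z\notin D$ by (6) and (7).

*Contradiction.* Let $t$ be the common value of $f(a)$ and $f(a')$ on $J\setminus T$. Evaluate $\kappa_T$ at their common value on $\mathrm{bd}(T)$, and let $\kappa$ be its margin on $J\cap T$. Since
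$$\mathrm{bd}(T)\subseteq E\cup(J\setminus T)\subseteq W_j\setminus T,$$
Equation (2) implies, for every configuration $s$ of $J\cap T$, that
$$p\{s,t\mid f_E(a)\}=p\{t\mid f_E(a)\}\,\kappa(s).$$
The same identity holds at $a'$ with the same $\kappa$, and in both cases the first factor is positive. By (5), both $f_{J\cap T}(a)$ and $f_{J\cap T}(a')$ are the unique maximiser of $\kappa(s)/\xi_i(s,t)$. They are therefore equal. This contradicts $\emptyset\ne K\subseteq J\cap T\cap D$. ∎

## Appendix C. Violation of Determinism for All Other Graphs

**Proof that 4 implies 1 in Theorem 1** Suppose that $G$ is not resolvable. Some knot contains non-adjacent vertices $w$ and $u$ with $R(w)\ne R(u)$. Name them so that $w\not\succeq u$. Choose a path $w=v_0,v_1,\dots,v_k=u$ of distinct vertices joined by mutual edges. Then $k\ge2$.

The construction places regimes around a circle. Each step changes only a message that one path vertex cannot see, which produces a conflict at that vertex.

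*The circle.* Put $n=3k$ and work on the real numbers modulo $2n$. Label each integer $t$ by $\ell(t)=v_d$, where $d$ is the distance from $t$ to the nearest multiple of $2k$. Then $\ell(0)=w$ and $\ell(n)=u$. Consecutive labels are joined by a mutual edge. Successive occurrences of one label are at distance between $2$ and $2k$.

For each path vertex $v$, partition the circle into *$v$-cells*. These are the individual integers labelled $v$ and the open arcs between successive ones. Let $c_v(\rho)$ be the $v$-cell containing $\rho$.

*State spaces and regimes.* For each path vertex $v$, give every $z\in R(v)$ a *message* coordinate $M_{z,v}$, whose values are the $v$-cells. Give each path vertex $v$ a further coordinate $Y_v$, with two kinds of value.

- Its *excited* values are the integers $t\ne n$ labelled $v$.
- Its *resting* value is $\circ$ if $v\ne u$. The vertex $u$ has two resting values, $+$ and $-$.

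A vertex with no coordinates has a single state. For $\rho$ a multiple of $1/2$, let $a(\rho)$ be the regime in which $M_{z,v}=c_v(\rho)$ for every $v$ and every instrument $z\in R(v)$.

*Factors.* Four kinds of factor are used, each attached to a vertex or an edge.

1. **Copying.** For $z\in R(v)\setminus I$, let $z'$ precede $z$ on a shortest route to $z$ within $R(v)$. Include the factor $1\{M_{z,v}=M_{z',v}\}$. In regime $a(\rho)$ these factors force every $M_{z,v}$ to take its correct value $c_v(\rho)$.

2. **Gates.** If $v'\not\succeq v$, Lemma 6(a) supplies a vertex $z\in R(v')\cap\mathrm{bd}(v)$. A zero-one factor on the edge between $z$ and $v$ can then forbid a value of $Y_v$ unless $M_{z,v'}$ lies in a specified union of $v'$-cells. Such gates are available in both directions along the path, and also for $(v',v)=(w,u)$. Impose the following gates.

   - The excited value $t$ requires the $\ell(t-1)$-cell to be the arc starting at $t-1$, and the $\ell(t+1)$-cell to be the arc ending at $t+1$.
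   - The value $+$ requires the $w$-cell to lie in $[0,4k)$, and the $v_{k-1}$-cell to lie in $(1-k,3k+1)$.
   - The value $-$ requires the $w$-cell to lie in $(2k,6k)$, and the $v_{k-1}$-cell to lie in $(3k-1,7k-1)$.

   The two arcs for $t$ have length at most $2k$ on a circle of length $6k$, so they intersect only in $(t-1,t+1)$. With correct messages, the values $t$, $+$ and $-$ are therefore allowed exactly when, respectively,
   $$\rho\in(t-1,t+1),\qquad\rho\in[0,n+1),\qquad\rho\in(n-1,2n).\tag{8}$$

3. **Exclusion.** Forbid consecutive excited values $t$ and $t+1$ from occurring together. Also forbid $(Y_{v_{k-1}},Y_u)=(n-1,-)$ and $(Y_{v_{k-1}},Y_u)=(n+1,+)$.

4. **Weights.** Put $L=4n+1$. Representing $t$ in $(-n,n]$, define
   $$\lambda_t=L^{2^n-2^{|t|}},$$
   so that $\lambda_n=1$. Give the excited value $t$ weight $\lambda_t$, and give resting values weight one.

Replace every zero in these factors by $\varepsilon>0$. This defines a strictly positive pairwise kernel $p_\varepsilon$ on all regimes.

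*The limiting probabilities.* For $\rho\ne n$, let $b(\rho)$ be the outcome with regime $a(\rho)$, correct messages and every $Y_v$ at rest. Here $Y_u=+$ if $\rho\in[0,n)$, and $Y_u=-$ if $\rho\in(n,2n)$. For an integer $t\ne n$, obtain $e(t)$ from $b(t)$ by changing $Y_{\ell(t)}$ to $t$.

The outcome $b(\rho)$ makes no factor zero. Thus, given correct messages in the earlier components, each normalising constant has a positive limit as $\varepsilon\to0$. By induction over the components, $p_\varepsilon\{\cdot\mid a(\rho)\}$ converges to a distribution $p_0$ under which all messages are correct. The $Y_v$ all lie in one chain component, so their allowed configurations have limiting probabilities proportional to their weights.

By (8), the only allowed outcomes at an integer $t\ne n$ are $b(t)$ and $e(t)$. At $t+\frac12$ with $t,t+1\ne n$ there are three: all vertices at rest, only $t$ excited, or only $t+1$ excited. At $n\pm\frac12$ there are also three: $b(n\pm\frac12)$, the same outcome with $n\pm1$ excited, and the same outcome with the other resting value of $u$. The last has weight $1=\lambda_n$. Consequently
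$$p_0\{e(t)\}=\frac{\lambda_t}{1+\lambda_t}\quad(t\ne n),\qquad p_0\{b(t+\tfrac12)\}=\frac1{1+\lambda_t+\lambda_{t+1}}\quad(\text{all }t),\tag{9}$$
where each probability is taken in the regime of its outcome.

*An odd cycle of conflicts.* List the outcomes in (9) in their order around the circle. There are $4n-1$ of them, since position $n$ is omitted.

Consider $e(t)$ and $b(t\pm\frac12)$, and put $v=\ell(t)$. They differ in $Y_v$. The only cell that changes is $c_v$, and this message is carried only in $R(v)$, which avoids $\mathrm{bd}(v)$. The other $Y$ coordinates agree, except that $Y_u$ changes between $b(-\frac12)$ and $e(0)$. In that case $v=w$, and $u\notin\mathrm{bd}(w)$. So these outcomes always conflict at $v$.

The remaining consecutive pair is $b(n-\frac12)$ and $b(n+\frac12)$. They differ only in $Y_u$ and in the message $c_u$, so they conflict at $u$.

By Lemma 3, the $4n-1$ probabilities sum to at most $2n-1$ under every member of $\mathcal S$.

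*Violation.* Using (9) and $\lambda_{-t}=\lambda_t$, their sum under $p_0$ equals $2n-1$ plus
$$\frac1{1+\lambda_0}-2\sum_{t=0}^{n-1}\left(\frac1{1+\lambda_t}-\frac1{1+\lambda_t+\lambda_{t+1}}\right).$$
Each bracket is at most $\lambda_{t+1}/\lambda_t^2=L^{-2^n}$. Also $1/(1+\lambda_0)\ge L^{1-2^n}/2$. The excess is therefore at least
$$L^{-2^n}(L/2-2n)>0.$$
For sufficiently small $\varepsilon$, the strictly positive pairwise kernel $p_\varepsilon$ violates (4), and so lies outside $\mathcal S$. ∎
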